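\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\Large\bf Layer Growth without Localization for PDEs:\\ Universality and Convergence Rates
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
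Layer growth deepens a randomized neural network without nonlinear training: every new neuron is a function of the previous least-squares solution. In practice these neurons are multiplied by spatial Gaussians, and without this localization a growth step gains very little. We ask whether growth alone, with no localization and a first layer that is never widened, can converge to the solution of a linear PDE. One growth step cannot. We prove that further steps can, for every solution and almost every first layer with $m\ge d$ neurons in dimension $d$. First, we combine $M$ independent two-step runs with random biases by one least-squares solve. The result converges almost surely, and for $m=d$ it attains the optimal order $M^{-(t-s)/d}$ in $H^s$ for solutions in $H^t$, up to logarithms. Second, a single chain of layers with any prescribed widths, even one neuron per layer, converges for a residual set of gains and biases. Third, if the widths are free, a number of growth steps independent of the tolerance reaches every tolerance.
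\end{quote}

\section{Introduction}

Randomized neural networks (RaNNs) reduce a linear partial differential equation (PDE) to a least-squares problem, because the hidden parameters are fixed in advance (\cite{IP,DL}). With one hidden layer their approximation theory is well developed, and optimal Sobolev rates are known as that layer is widened (\cite{LMX}). Much less is known about depth.

Dang, Wang and Jiang (\cite{DWJ}) introduced a way to add depth without training. If $u=\bm\alpha\bm\phi$ is the current numerical solution, the new layer receives the rank-one weight matrix $\bm h\bm\alpha$, so its neurons are $\rho(h_ju+b_j)$. Each neuron is then multiplied by a Gaussian in the space variable. This localization is decisive in their experiments. For a Poisson problem with a sharp layer, one growth step lowers the relative error from $5.59\times10^{-3}$ to $8.77\times10^{-7}$ with it, and only to $4.92\times10^{-3}$ without it. The step is repeated over several layers in \cite{DJW}. The approximation estimates in both papers come from widening the first layer.

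The localizing Gaussians span a dense space on their own, so it is unclear what the rank-one construction contributes. We therefore ask: \emph{can layer growth converge to the exact solution if there is no localization and the first layer is never widened?} There are two obstacles. Every new neuron is constant on the level sets of the current solution. Moreover, the vector $\bm\alpha$ cannot be chosen, since the least-squares problem dictates it.

Regression on functions of fitted values goes back at least to Ramsey's specification test (\cite{Ra}). Its iteration converges for regression functions given by a linear model with a monotone link (\cite{AK}), and a related level-set boosting method converges under a weak learning condition (\cite{GH}). Both results concern the $L^2$ loss and restrict the target in terms of the initial features. Progressive networks (\cite{Ch}) also reuse least-squares weights in the next layer, but append free random rows. Very narrow networks (\cite{LJ,KL}) and certain networks of fixed size (\cite{MP,Ya}) are universal, the latter also in Sobolev norms (\cite{LYZ}), but those constructions choose the hidden weights freely. To our knowledge, no convergence theorem for general targets is known when all weights after the first layer are tied to least-squares solutions.

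\textbf{Main contributions.}
A single unlocalized step can fail for every first layer, whatever its width (Proposition \ref{prop:one}). In contrast, the following hold for every linear problem satisfying Assumption \ref{ass} and almost every first layer with $m\ge d$ neurons.
\begin{itemize}
\item Two growth steps with untuned random parameters suffice if independent runs are pooled. Convergence is almost sure, and for $m=d$ it has the optimal Sobolev order up to logarithms, for every smoothness (Theorem \ref{thm:pool}, Corollary \ref{cor:rate}).
\item A single chain of layers with arbitrary prescribed widths converges for a residual set of gains and biases (Theorem \ref{thm:chain}).
\item With free widths, a bounded number of growth steps reaches any tolerance (Theorem \ref{thm:depth}). For second-order equations this number is $O(d^3)$.
\end{itemize}

One mechanism underlies all three results. A neuron orthogonal to the error leaves the solution $u$ unchanged. If its bias is perturbed, the least-squares solve also changes the \emph{old} coefficients, and this tilts the level sets of $u$. We show that every direction $v$ in the current network space can be produced in this way. Comparing neurons built before and after the tilt yields products $a(u)v$, which take the place of localization.

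Section \ref{sec:nn} fixes the notation, and Section \ref{sec:growth} describes two growth strategies. Section \ref{sec:analysis} contains the analysis. Section \ref{sec:sum} discusses its limits.

\section{Neural Networks}\label{sec:nn}

\subsection{The Least-Squares Setting}

Let $D\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. We consider a linear problem $\mathcal Gu=f$, $\mathcal Bu=f_B$ with solution $u^*$ and loss
\[
\mathcal L(v)=\|\mathcal Gv-f\|_Y^2+\|\mathcal Bv-f_B\|_Z^2 .
\]
Fix an integer $s\ge0$. Let $\cC$ be the closure of $C^\infty(\R^d)|_D$ in the submultiplicative norm $\|v\|_{\cC}=\sum_{|\alpha|\le s}\sup_D|\partial^\alpha v|/\alpha!$.

\begin{assumption}\label{ass}
There is a real Hilbert space $H$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$, in which $\cC$ is continuously and densely embedded, such that $u^*\in H$ and $\mathcal L(v)=\|v-u^*\|^2$.
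\end{assumption}

The graph norm equivalence of \cite{DWJ} on $H^s(D)$ implies this assumption, with $H=H^s(D)$ carrying the graph norm. Equivalence is not required, however: for an $L^2$ boundary penalty one can take the completion of $\cC$ in the graph norm. Assumption \ref{ass} is in force throughout. We also assume that $u^*$ is not constant, since otherwise the first network is already exact.

\subsection{Networks with Shortcut Connections}

Every hidden neuron is connected to the output. A \emph{network} is thus a finite list of basis functions, including the constant $1$. We denote both the list and its span by $X$. Its \emph{solution} is the orthogonal projection $u=P_Xu^*$, and its \emph{error} is $r=u^*-u$. The first layer is
\[
X_0=\spn\{1,y_1,\dots,y_m\},\qquad y_i(\bm x)=\tanh(\bm w_i\cdot\bm x+b_i^0),\qquad m\ge d,
\]
with solution $u_0$. If $\bm w_1,\dots,\bm w_d$ are linearly independent, then $\bm y=(y_1,\dots,y_d)$ is a diffeomorphism of $\R^d$ onto $(-1,1)^d$. Polynomials in $\bm y$ are then dense in $\cC$ and in $H$.

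For a smooth function $\xi$ we write $\cA(\xi)=\{g(\xi):g\in C^\infty(\R)\}$. For $w\in H$, the functional $g\mapsto\ip w{g(\xi)}$ is a compactly supported distribution on $\R$ of order at most $s$. In complex arguments, $\ip\cdot\cdot$ is extended bilinearly.

\section{Layer Growth without Localization}\label{sec:growth}

The grown layers use the Gaussian activation $\rho(z)=e^{-z^2/2}$, as in most experiments of \cite{DWJ}.

\subsection{Sequential Growth Strategy}

A \emph{growth step} of width $m_l$, with gains $h_{lj}\in\R$ and biases $b_{lj}\in\R$, is
\begin{equation}\label{eq:step}
X_l=X_{l-1}+\spn\{\rho(h_{lj}u_{l-1}+b_{lj}):1\le j\le m_l\},\qquad u_l=P_{X_l}u^* .
\end{equation}
This is the step of \cite{DWJ,DJW} with the localizing factor removed and with the gains and biases regarded as parameters. The errors $\|u^*-u_l\|$ are nonincreasing.

\begin{proposition}[One step is not enough]\label{prop:one}
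Suppose that $H$ embeds continuously in $L^2(D)$. Let $u^*$ be smooth and equal to $0$, $x_1$ and $x_2$ on three disjoint balls in $D$. Then, for every first layer and every $\xi\in X_0$, the distance from $u^*$ to $X_0+\cA(\xi)$ is positive.
\end{proposition}

\begin{proof}
The map $w\mapsto dw\wedge d\xi$ is continuous from $L^2(D)$ to distributions. It vanishes on $\cA(\xi)$ and maps $X_0$ onto a finite-dimensional space of analytic forms. If the distance were zero, $du^*\wedge d\xi$ would therefore be analytic. It vanishes on the first ball, hence on $D$. The other two balls and analyticity give $dx_1\wedge d\xi=dx_2\wedge d\xi=0$ on $D$. Thus $\xi$ is constant and $u^*\in X_0$. This is impossible because $u^*$ is not analytic.
\end{proof}

\begin{remark}
If the old coefficients are frozen at each step, all solutions stay in $\cA(u_0)$, so that variant fails at every depth. The proposition also provides $0\ne r\perp X_0+\cA(y_1)$. For $u^*=y_1+r$, no step \eqref{eq:step} changes the solution $y_1$. Hence a null set of first layers, depending on $u^*$, must be excluded below.
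\end{remark}

\subsection{Pooled Growth Strategy}

Fix gains $h_1,\dots,h_m$. For $\bm b\in\R^m$, a \emph{run} consists of two growth steps, of widths $m-1$ and $1$:
\begin{equation}\label{eq:run}
X^{\bm b}=X_0+\spn\{\rho(h_iu_0+b_i):i<m\},\qquad u^{\bm b}=P_{X^{\bm b}}u^*,\qquad \psi^{\bm b}=\rho(h_mu^{\bm b}+b_m).
\end{equation}
Draw $\bm b^1,\bm b^2,\dots$ independently from an absolutely continuous law. Let $U_M$ be the least-squares solution in $X_0+\spn\{\psi^{\bm b^1},\dots,\psi^{\bm b^M}\}$. This network has three hidden layers and $m(M+1)$ neurons. Once $u_0$ is known, it costs $M$ solves with $2m$ unknowns and one solve with $M+m+1$ unknowns.

\begin{remark}
In \cite{DWJ}, each bias centers its neuron at the value of the current solution at a selected point. Here this means $b_i=-h_iu_0(\bm x_i)$ and $b_m=-h_mu^{\bm b}(\bm x_m)$. If the gains are nonzero, $u_0$ is not constant, and the points are drawn successively from densities on $D$, then the law of $\bm b$ is absolutely continuous, because $u_0$ and $u^{\bm b}$ are nonconstant analytic functions. The densities may depend on the residual.
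\end{remark}

\section{Numerical Analysis}\label{sec:analysis}

\subsection{Regular Networks}

Let $X$ be a network with solution $u$ and error $r$. Let $\Pi$ be the orthogonal projection onto the closure of $\cA(u)$, and define the distributions
\[
\mu(g)=\ip r{g(u)},\qquad \kappa(a)=\mu\Bigl(\int_0^za\Bigr).
\]
Since $1,u\in X$, we have $\mu(1)=\mu(z)=0$. Hence $\mu(g)=\kappa(g')$ and $\kappa(1)=0$. We call $X$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] As $\phi$ runs through the basis functions and $u^*$, the sequences $(\ip\phi{u^j})_{j\ge0}$ are linearly independent. Equivalently, the elements $\Pi\phi$ are linearly independent.
\item[(R2)] The matrix $(\kappa(z^{i+j}))_{i,j\ge0}$ has rank at least $3$.
\end{itemize}
In a regular network the basis is independent, $u$ is not constant, and $r\ne0$.

\begin{lemma}\label{lem:generic}
Regularity persists under small perturbations of the basis in $\cC$. If the basis depends real-analytically on $\theta\in\R^q$ and the network is regular for one $\theta$, then it is regular for almost every $\theta$.
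\end{lemma}

\begin{proof}
Each condition is witnessed by a nonzero finite minor, and $u$ depends continuously on an independent basis. Let $G(\theta)$ be the Gram determinant. By Cramer's rule, $G(\theta)u(\theta)$ is analytic on $\R^q$. So is the product of the two minors with a sufficiently high power of $G$. This product is not identically zero, so its zero set is null.
\end{proof}

\begin{theorem}\label{thm:first}
For almost every choice of the first-layer parameters, $X_0$ is regular.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:generic}, one regular first layer suffices. We use two classical facts. The $\tanh$ neurons span a dense subspace of $\cC$ (\cite{Pi}). The constant and the functions $\tanh(at+b)$ with distinct $(a,b)$, $a>0$, are linearly independent on any interval (\cite{Su}).

Let $t=\bm\omega\cdot\bm x$ for a unit vector $\bm\omega$. For $\theta=(a,b)$ with $a>0$, let $\sigma_\theta=\tanh(at+b)$, and let $\sigma_\theta^\circ$ be its component orthogonal to $1$. Since $u^*$ is not constant, we can fix $\bm\omega$ so that the analytic function $c(\theta)=\ip{u^*}{\sigma_\theta^\circ}/\|\sigma_\theta^\circ\|$ is not identically zero. Let $u_\theta$ be the projection of $u^*$ onto $\spn\{1,\sigma_\theta\}$, and let $r_\theta=u^*-u_\theta$. Differentiation gives
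\begin{equation}\label{eq:grad}
\nabla c(\theta)=\ip{r_\theta}{\nabla_\theta\sigma_\theta}/\|\sigma_\theta^\circ\| .
\end{equation}

\emph{Step 1: $c$ is not constant.} Taking Fourier transforms of the derivatives of both sides, one checks that
\[
\tanh z=\frac1\pi\int_\R\tanh(2z-\beta)\sech\beta\,d\beta .
\]
Thus $\sigma^\circ_{(1,0)}$ is an average of the functions $\sigma^\circ_{(2,-\beta)}$. If $c$ were a nonzero constant, pairing with $u^*$ would give equality in the triangle inequality for this average. All $\sigma^\circ_{(2,-\beta)}$ would then be parallel, which is false.

\emph{Step 2: for some $\theta$, the support of $\nu_\theta(g)=\ip{r_\theta}{g(t)}$ has at least three points.} Suppose not, and choose $\theta_0$ so that the support $S$ of $\nu_{\theta_0}$ has maximal cardinality. Any neighborhood of a point of $S$ meets the support of $\nu_\theta$ for $\theta$ near $\theta_0$, and by maximality there are no further support points. So if $g$ vanishes near $S$, then $\nu_\theta(g)=0$ for $\theta$ near $\theta_0$, and by analyticity for all $\theta$. All $\nu_\theta$ therefore lie in the finite-dimensional space of distributions of order at most $s$ supported in $S$. An element of $\cA(t)$ is determined by its inner products with $\cA(t)$, so the functions $u_\theta-u_{\theta_0}$ span a finite-dimensional space. This contradicts the independence of the $\sigma_\theta$.

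\emph{Step 3.} The property in Step 2 is open in $\theta$. Choose $\theta_1$ with this property and with $c(\theta_1)\ne0$ and $\nabla c(\theta_1)\ne0$. By \eqref{eq:grad}, the function $\theta\mapsto\ip{r_{\theta_1}}{\sigma_\theta}$ vanishes on a curve through $\theta_1$. Take further distinct points $\theta_2,\dots,\theta_m$ on this curve. The first layer $\sigma_{\theta_1},\dots,\sigma_{\theta_m}$ has solution $u=u_{\theta_1}$. This is a function of $t$ with nonvanishing derivative, so $\cA(u)=\cA(t)$. Hence $\Pi$ fixes the basis functions, while $\Pi r$ is nonzero and orthogonal to them. This proves (R1).

If (R2) failed, the first three rows of the matrix would be dependent, so $a\kappa=0$ for a nonzero polynomial $a$ of degree at most $2$. Then $\kappa$, and hence $\mu$, would be supported on at most two points. But $\mu$ is $\nu_{\theta_1}$ written in the variable $u$.
\end{proof}

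From now on we fix a regular first layer with $\bm w_1,\dots,\bm w_d$ linearly independent. Almost every first layer has these properties.

\subsection{Idle Neurons}

We call a neuron \emph{idle} if it is orthogonal to the error. The next lemma shows that idle neurons are plentiful. Its part (ii) is a dual form of the principle that zero crossings across Gaussian scales determine a signal, and the moment argument follows \cite{YP,AKon}.

Write $\rho^{(k)}=(-1)^k\mathrm{He}_k\,\rho$. Schur (\cite{Sc}) proved that, for $j\ge1$, the monic polynomials $\mathrm{He}_{2j}(z)$ and $\mathrm{He}_{2j+1}(z)/z$ are irreducible over $\mathbb Q$ as polynomials in $z^2$. Consecutive Hermite polynomials have no common zero. It follows that \emph{distinct Hermite polynomials have no common nonzero root}.

\begin{lemma}\label{lem:idle}
Let $X$ be regular and let $\xi\in X$. Suppose that $\mu_\xi(g)=\ip r{g(\xi)}$ is not the zero distribution and that $\Pi\cA(\xi)$ is infinite-dimensional. (Both hold for $\xi=u$.) Then there are functions $g_i(z)=\rho(h_iz+b_i)$, $i\ge1$, with the following properties.
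\begin{itemize}
\item[(i)] The points $(h_i,b_i)$ lie on an analytic arc on which $F(h,b):=\mu_\xi(\rho(h\cdot{}+b))$ vanishes and $\partial_bF\ne0$.
\item[(ii)] The span of the $g_i$ is dense in $\ker\mu_\xi\subset C^\infty(\R)$.
\item[(iii)] For every $n$, adding $g_1(\xi),\dots,g_n(\xi)$ to $X$ gives a regular network with the same solution.
\end{itemize}
\end{lemma}

\begin{proof}
For a compactly supported distribution $\nu$,
\begin{equation}\label{eq:mom}
\nu(\rho(h\cdot{}+b))=\sum_{k\ge0}\frac{h^k}{k!}\rho^{(k)}(b)\,\nu(z^k).
\end{equation}
Let $p$ be the first index with $\mu_\xi(z^p)\ne0$. Since $1,\xi\in X$, we have $p\ge2$, so $\mathrm{He}_p$ has a simple root $b_*\ne0$. The implicit function theorem, applied to $h^{-p}F$, gives an analytic function $b(h)$ with $b(0)=b_*$ such that (i) holds on the arc $(h,b(h))$, $0<h<h_0$. Put $g_h=\rho(h\cdot{}+b(h))$.

Suppose that $\nu$ annihilates $g_h$ along a sequence $h\to0$. Subtracting a multiple of $\mu_\xi$, we may assume $\nu(z^p)=0$. If $\nu\neq0$, its first nonzero moment has an index $k\ne p$. Dividing \eqref{eq:mom} by $h^k$ and letting $h\to0$ gives $\mathrm{He}_k(b_*)=0$, a contradiction. By the Hahn--Banach theorem, (ii) holds for every sequence $h_i\to0$.

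The image of $\ker\mu_\xi$ under $g\mapsto\Pi g(\xi)$ is infinite-dimensional. By the preceding paragraph, no finite-dimensional space contains $\Pi g_h(\xi)$ along a sequence $h\to0$. We may therefore choose $h_i\to0$ inductively so that $\Pi g_i(\xi)$ lies outside the span of $\Pi X$, $\Pi u^*$ and its predecessors. The new neurons are idle, so $u$, $\Pi$ and (R2) are unchanged, and (R1) holds by construction.
\end{proof}

For $\xi=u$ we also have
\begin{equation}\label{eq:span}
\spn\{P_Xg_i(u):i\ge1\}=X .
\end{equation}
Indeed, let $w\in X$ be orthogonal to all $g_i(u)$. By (ii), $\ip w{g(u)}=c\mu(g)$ for some $c$ and all $g$. Thus $\Pi(w-cr)=0$, and (R1) gives $w=0$.

\subsection{Convergence of Pooled Growth}

Let $n=m-1$, and let $v_1,\dots,v_n$ be an orthonormal basis of $X_0\ominus\spn\{1,u_0\}$. Let $G$ be the Gram determinant of $X^{\bm b}$ in \eqref{eq:run}. It is entire in the gains and biases, and the normal equations extend $u^{\bm b}$ holomorphically to the set $\{G\neq0\}$.

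We use a theorem of Lelong and Tsuji (see \cite{Er}): if $\mathcal Z\subset\C^2$ is a closed irreducible analytic curve other than a line $\{h\}\times\C$, then the set of $h$ with no point $(h,b)\in\mathcal Z$ has zero logarithmic capacity. In particular, that set meets $\R$ in a null set.

\begin{lemma}\label{lem:complex}
For almost every $(h_1,\dots,h_n)\in\R^n$ there are complex affine coordinates $\lambda\in\C^n$ for the biases $(b_1,\dots,b_n)$, with $G\ne0$ at $\lambda=0$, in which $u^{\bm b}$ has the form
\begin{equation}\label{eq:form}
u(\lambda)=A(\lambda,u_0)+\sum_{l=1}^nd_l(\lambda)v_l,\qquad A(0,z)=z,\quad d_l(0)=0,\quad \partial_jd_l(0)=\delta_{jl}.
\end{equation}
Here $A$ and $d_l$ are holomorphic near $\lambda=0$, and $A$ is entire in $z$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:idle} to $X_0$ and $\xi=u_0$. Let $\mathcal Z$ be the irreducible component of $\{F=0\}\subset\C^2$ that contains the arc. For $\zeta_i=(h_i,b_i)\in\mathcal Z$ and $\phi_i=\rho(h_iu_0+b_i)$, put
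\[
\Delta(\zeta_1,\dots,\zeta_n)=G\cdot\det(\ip{v_l}{\phi_i})_{l,i}\cdot\prod_i\partial_bF(\zeta_i).
\]
By \eqref{eq:span} and Lemma \ref{lem:idle}, $\Delta\ne0$ at some $n$ points of the arc. Replace these points one at a time. At each replacement, all but countably many points of $\mathcal Z$ keep $\Delta\neq0$, so almost every real gain is available. The set of gain vectors that admit complex biases with all $F(\zeta_i)=0$ and $\Delta\ne0$ is open, by the implicit function theorem. By Fubini's theorem it has full measure.

At such biases the solution is $u_0$. Expand $u^{\bm b}$ in the basis $1,u_0,v_l,\phi_i$. Its derivative $\dot u$ in a direction $\dot{\bm b}$ lies in the span of this basis, because the coefficients of the $\phi_i$ vanish at the base point. The normal equations give $\dot u\perp X_0$ and $\ip{\dot u}{\phi_i}=\partial_bF(\zeta_i)\dot b_i$. If $\dot c_i$ and $\dot d_l$ are the coefficients of $\phi_i$ and $v_l$ in $\dot u$, then $\dot d_l=-\sum_i\dot c_i\ip{v_l}{\phi_i}$. Thus $\dot d=0$ forces $\dot c=0$, then $\dot u=0$, and then $\dot{\bm b}=0$. A linear change of coordinates gives \eqref{eq:form}.
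\end{proof}

For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients.

\begin{theorem}[Pooled growth]\label{thm:pool}
For almost every $(h_1,\dots,h_m)\in\R^m$ and every absolutely continuous law of $\bm b$, there are constants $C,c>0$, independent of $M$, with the following property. With probability at least $1-Ce^{-cM}$,
\[
\|u^*-U_M\|\le\inf_{\deg p\le N}\Bigl(\|u^*-p(\bm y)\|+CN^{-N}|p|_1\Bigr),\qquad N=\Bigl\lfloor\frac{cM^{1/m}}{\log^2M}\Bigr\rfloor .
\]
In particular, $U_M\to u^*$ almost surely.
\end{theorem}

\begin{proof}
Take gains as in Lemma \ref{lem:complex}, with $h_m\ne0$. We may assume that $M$ is large and that $U_M\ne u^*$. Let $w=(u^*-U_M)/\|u^*-U_M\|$. Since
\[
\|u^*-U_M\|=\ip w{u^*}\le\|u^*-p(\bm y)\|+|\ip w{p(\bm y)}|,
\]
it suffices to bound the last term. The function $\Phi(\bm b)=\ip w{\psi^{\bm b}}$ vanishes at the samples. It is holomorphic on the connected set $\Omega=\{G\ne0\}\subset\C^m$ and bounded on compact subsets, uniformly in $w$. No constant below depends on $w$.

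\emph{Step 1: sampling.} Choose a real point of $\Omega$ that is a Lebesgue point of the density and at which the density is positive. Let $B_\varrho$ be the complex ball of radius $\varrho$ about it, and let $Q$ be the inscribed real cube. For small $\varrho$, a subset of $Q$ with half of its probability has at least a quarter of its volume.

The sets $\{\bm b\in Q:T(\bm b)>0\}$, with $T$ a real polynomial of degree at most $k$, have VC dimension at most $q=(k+1)^m$. By the $\varepsilon$-net theorem (\cite{BEHW}), for $M\ge\max(q,8/\varepsilon)$, the probability that some such set of probability at least $\varepsilon$ contains no sample is at most $2(2eM/q)^q2^{-\varepsilon M/2}$. Take $\varepsilon=\mathbb P(Q)/4$ and $k=\lfloor c_1M^{1/m}\rfloor$ with $c_1$ small. This probability is then at most $Ce^{-cM}$.

Outside this event, every such $T$ satisfies $|T|\le\max_{\bm b^i\in Q}|T(\bm b^i)|$ on a set $E\subset Q$ with $|E|\ge|Q|/4$. The Remez inequality $\sup_Q|T|\le(4m|Q|/|E|)^k\sup_E|T|$ (\cite{BG}) and the Chebyshev growth bound outside $Q$ give
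\[
\sup_{B_\varrho}|T|\le C_m^k\max_{\bm b^i\in Q}|T(\bm b^i)|,
\]
where $C_m\ge1$ depends only on $m$.

\emph{Step 2: $\Phi$ is small.} Fix $\varrho_0$ with $\overline{B_{\varrho_0}}\subset\Omega$, and take $\varrho\le\varrho_0/(eC_m)$ in Step 1. The Taylor polynomial $T$ of $\Phi$ of degree $k$ satisfies $|\Phi-T|\le C(\varrho/\varrho_0)^k$ on $B_\varrho$. Step 1 then gives $|\Phi|\le Ce^{-k}$ on $B_\varrho$. The three-circles theorem along a finite chain of balls yields $|\Phi|\le Ce^{-ck}$ on any fixed compact subset of $\Omega$.

\emph{Step 3: functions of $u(\lambda)$.} Let $\lambda$ range over a small closed polydisc of radius $\lambda_0$. Fix $R\ge1$ with $\|u(\lambda)\|_\cC\le R/2$ there. For a power series $g=\sum g_jz^j$, put $|g|_R=\sum|g_j|R^j$. We have
\[
e^{b_m^2/2}\,\Phi=\ip w{\rho(h_mu(\lambda))\,e^{-h_mb_mu(\lambda)}} .
\]
Cauchy's estimate at $b_m=0$, together with the trivial bound, gives
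\[
R^{-j}|\ip w{\rho(h_mu(\lambda))u(\lambda)^j}|\le C\min\{C^jj!\,e^{-ck},\,2^{-j}\}.
\]
Use the first bound for $j$ up to a small multiple of $k/\log k$, and the second beyond it. Since $|1/\rho(h_m\cdot)|_R<\infty$, we obtain
\begin{equation}\label{eq:small}
|\ip w{g(u(\lambda))}|\le\eta\,|g|_R,\qquad \eta=Ce^{-ck/\log k}.
\end{equation}

\emph{Step 4: products.} Let $\Lambda=C_2N^2$, with $C_2\ge1$ to be chosen. On expressions $P(z,\bm t)=\sum_\beta a_\beta(z)\bm t^\beta$ in $z$ and $\bm t=(t_1,\dots,t_n)$, use the submultiplicative norm $|P|=\sum|a_\beta|_R\Lambda^{|\beta|}$. Let $\mathcal E<\infty$ be the norm of the functional $P\mapsto\ip w{P(u_0,\bm v)}$ on expressions of degree at most $N$ in $\bm t$.

By \eqref{eq:form}, $\partial_ju(0)$ is represented by $t_j+\gamma_j(z)$ with $|\gamma_j|_R\le C_1$. For $|\beta|\ge2$, $\partial^\beta u(0)$ is represented by an expression that is affine in $\bm t$ and has norm at most $\Lambda C_1^{|\beta|}|\beta|!$. Here $C_1\ge1$ does not depend on $\Lambda$.

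Let $|\alpha|=l\le N$ and $|a|_R\le1$. Let $g$ be the $l$-fold primitive of $a$ from $0$, so that $|g^{(j)}|_R\le R^{l-j}$ for $j\le l$. Fa\`a di Bruno's formula expands $\partial^\alpha g(u(\lambda))$ over the partitions of the $l$ derivatives. In a partition with $l-i$ blocks, the blocks that are not singletons have total size at most $2i$. The sum of $\prod_{\text{blocks}}(\text{size})!$ over these partitions is $\binom{l-1}i\frac{l!}{(l-i)!}\le l^{2i}$. Consequently,
\[
\partial^\alpha g(u(\lambda))\big|_{\lambda=0}=a(u_0)\bm v^\alpha+P(u_0,\bm v),
\]
where $P$ has degree less than $l$ in $\bm t$ and
\[
|P|\le(\Lambda+C_1)^l-\Lambda^l+\sum_{i=1}^{l-1}(RC_1^2l^2)^i(\Lambda+C_1)^{l-i}\le\tfrac12\Lambda^l
\]
if $C_2$ is large. By \eqref{eq:small} and Cauchy's estimate, the pairing of the derivative with $w$ is at most $l!(R/\lambda_0)^l\eta\le\Lambda^l\eta$, provided $C_2\ge R/\lambda_0$. Taking the supremum over $a$ and $\alpha$ gives $\mathcal E\le\eta+\mathcal E/2$, so $\mathcal E\le2\eta$.

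Each $y_i$ is affine in $(u_0,\bm v)$. Hence $|\ip w{p(\bm y)}|\le2\eta(C\Lambda)^N|p|_1$. This is at most $CN^{-N}|p|_1$ when the constant in the definition of $N$ is small. Almost sure convergence follows from the Borel--Cantelli lemma and the density of polynomials in $\bm y$.
\end{proof}

\begin{corollary}\label{cor:rate}
Suppose in addition that $\|v\|\le C\|v\|_{H^s(D)}$ and that $u^*\in H^t(D)$ with $t>s$. Then, almost surely,
\[
\|u^*-U_M\|=O\bigl(M^{-(t-s)/m}(\log M)^{2(t-s)}\bigr).
\]
\end{corollary}

\begin{proof}
Extend $u^*\circ\bm y^{-1}$ to an element of $H^t((-1,1)^d)$. It has polynomial approximations of degree $N$ with $H^s$ error $O(N^{s-t})$ (\cite{CQ}). These polynomials are bounded in $L^2$, so $|p|_1\le C^N$.
\end{proof}

For $m=d$, the exponent $(t-s)/d$ is that of the Kolmogorov widths of the unit ball of $H^t(D)$ in $H^s(D)$. The constant here depends on $u^*$ itself, on the first layer, on the gains and on the law of the biases.

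\subsection{Operations Performed by Sequential Growth}

In a single chain we cannot return to $X_0$, and each layer changes the input of the next. We use idle neurons to keep the solution almost still while the space grows. If the widths are free, a \emph{move} is one growth step. If the widths are prescribed, a move is any finite string of growth steps.

\begin{lemma}\label{lem:moves}
Let $X$ be regular.
\begin{itemize}
\item[(a)] Given finitely many $g\in\ker\mu$, one move produces a regular network with the same solution that contains functions $\tilde g(u)$, with each $\tilde g$ arbitrarily close to $g$ in $C^\infty(\R)$.
\item[(b)] Given $v\in X$, there are $\gamma\in C^\infty(\R)$ and regular networks $X^\tau$, for small $|\tau|$, each one move from $X$, whose solutions are analytic in $\tau$ and satisfy
\[
u^\tau=u+\tau(v+\gamma(u))+O(\tau^2)\quad\text{in }\cC .
\]
If the widths are free, then also $u^\tau=\tau v^\tau+A_\tau(u)$, with $A_\tau\in C^\infty(\R)$, $v^\tau\in X$ and $v^\tau\to v$.
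\end{itemize}
\end{lemma}

\begin{proof}
Add the idle neurons $g_1(u),\dots,g_n(u)$ of Lemma \ref{lem:idle}, in consecutive complete layers if the widths are prescribed. The solution remains $u$ throughout. For large $n$ this proves (a).

Call the resulting space $X'$. For large $n$, \eqref{eq:span} gives $\gamma\in\spn\{g_1,\dots,g_n\}$ with $v+\gamma(u)\in X'\ominus X$. Now perturb the $n$ biases and repeat the growth steps. The intermediate solutions $u^{(l)}$ depend analytically on the perturbation. Let a dot denote the derivative in a direction $\dot{\bm b}$, and let $\dot u$ refer to the final solution.

The coefficients of the new neurons vanish at the base point, so $\dot u^{(l)}$ lies in the unperturbed space $X^{(l)}$. The normal equations give $\ip{\dot u^{(l)}}\phi=\ip r{\dot\phi}$ for each basis function $\phi$ of $X^{(l)}$. Hence $\dot u\in X'\ominus X$ and $\dot u^{(l)}=P_{X^{(l)}}\dot u$. If $\dot u=0$, then all $\dot u^{(l)}$ vanish, and the equation for the $i$-th new neuron reads $\partial_bF(h_i,b_i)\dot b_i=0$. Thus $\dot{\bm b}\mapsto\dot u$ is injective, and so it maps onto the $n$-dimensional space $X'\ominus X$. Perturb the biases by $\tau\dot{\bm b}$, where $\dot u=v+\gamma(u)$. Regularity follows from Lemma \ref{lem:generic}.

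If there is only one new layer, its neurons lie in $\cA(u)$. The part of $u^\tau$ formed by the old basis functions is $u+\tau v+O(\tau^2)$, which gives the last claim.
\end{proof}

Put $\cS(X)=X+\cA(u)$. A finite tuple $\mathbf w$ in $\cC$ is \emph{reachable from $X$ in $k$ moves} if there are regular networks $X_j$, each at most $k$ moves from $X$, and tuples $\mathbf w_j$ in $\cS(X_j)$, such that $\mathbf w_j\to\mathbf w$ and the solutions of $X_j$ tend to $u$, both in $\cC$. Two properties follow from the definition, the second by a diagonal argument.
\begin{itemize}
\item[(P1)] A reachable tuple may be enlarged by elements of $\cS(X)$ and by linear combinations of its entries, with no further moves.
\item[(P2)] Let $X_j$ be as above. If $\mathbf w_j$ is reachable from $X_j$ in $l$ moves and $\mathbf w_j\to\mathbf w$, then $\mathbf w$ is reachable from $X$ in $k+l$ moves.
\end{itemize}
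A smooth pointwise operation $\mathbf w\mapsto\Psi(u,\mathbf w)$ has \emph{cost} at most $k$ if, for every regular $X$ and every tuple $\mathbf w$ in $\cS(X)$, its result is reachable in $k$ moves. By (P1), (P2) and continuity, such an operation can also be applied to a reachable tuple in $k$ further moves, keeping the earlier entries. Costs therefore add along a formula.

\begin{lemma}\label{lem:mult}
For $a\in C^\infty(\R)$, the operation $w\mapsto a(u)w$ has cost at most $6$.
\end{lemma}

\begin{proof}
First let $a\in\ker\kappa$, so that $a=g'$ with $g\in\ker\mu$. By (P1) it suffices to treat $w=v\in X$. Apply Lemma \ref{lem:moves}(a) to $g$ and then (b) to $v$. Since $\tilde g(u)\in X^\tau$,
\[
\cS(X^\tau)\ni\frac{\tilde g(u^\tau)-\tilde g(u)}\tau-(\tilde g'\gamma)(u^\tau)\longrightarrow\tilde g'(u)v\qquad(\tau\to0).
\]
Letting $\tilde g\to g$, we see that $a(u)w$ is reachable in two moves.

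There is $a_*\in\ker\kappa$ with $\kappa(a_*^2)\ne0$. Otherwise, by polarization, the form $\kappa(a_1a_2)$ would vanish on the hyperplane $\ker\kappa$ and have rank at most $2$, contrary to (R2).

Multiplication by $a(u)$ with $a\in\ker\kappa$ can also be applied to an entry of a reachable tuple in two moves. Indeed, at the approximating networks $X_j$, with distributions $\kappa_j$, use the multipliers $a-\kappa_j(a)a_*^2/\kappa_j(a_*^2)$. They lie in $\ker\kappa_j$ and tend to $a$. Finally, every $a$ can be written as $a_0+ca_*^2$ with $a_0\in\ker\kappa$, so three such multiplications suffice.
\end{proof}

\begin{lemma}\label{lem:square}
Squaring has cost at most $20$. Hence multiplying two functions has cost at most $40$.
\end{lemma}

\begin{proof}
There are $g_1,g_2\in\ker\mu$ whose second derivatives have no common zero. If $\kappa(z)=0$, take $g_1=g_2=z^2$. Otherwise $(z-z_0)^2\in\ker\kappa$ for some $z_0$, and we take $g_1'=(z-z_0)^2$. Some $g_2'\in\ker\kappa$ has $g_2''(z_0)\ne0$. If not, $\ker\kappa$ would equal $\{a:a'(z_0)=0\}$, which is closed under squaring, contrary to the existence of $a_*$.

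Apply Lemma \ref{lem:moves}(a) to $g_1,g_2$, and choose smooth $c_1,c_2$ with $c_1\tilde g_1''+c_2\tilde g_2''=2$ on the range of $u$. Given $w=v+g_0(u)$ with $v\in X$, apply (b) to $v$. Put $e=v+\gamma(u)$ and $\beta=g_0-\gamma$, so that $w=e+\beta(u)$. By Taylor's formula,
\[
\sum_{i=1}^2c_i(u^\tau)\,\frac{\tilde g_i(u)-\tilde g_i(u^\tau)-\tilde g_i'(u^\tau)(u-u^\tau)}{\tau^2}+2\beta(u^\tau)\frac{u^\tau-u}\tau+\beta(u^\tau)^2
\]
tends in $\cC$ to $e^2+2\beta(u)e+\beta(u)^2=w^2$. Up to an element of $\cA(u^\tau)$, this expression is a sum of the three elements $\tilde g_1(u),\tilde g_2(u),u$ of $X^\tau$, each multiplied by a function of $u^\tau$. By Lemma \ref{lem:mult} it is reachable from $X^\tau$ in $18$ moves. Now apply (P2).
\end{proof}

These two lemmas suffice for prescribed widths. For bounded depth we need a formula of fixed size. The next lemma combines shifted grids (\cite{Os}) with table lookup by an irrational winding (\cite{Ya}). We do not claim it as new; see \cite{LYZ} for related Sobolev approximations of fixed size.

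\begin{lemma}\label{lem:lookup}
Let $\Psi\in C^\infty(\R^k)$ and let $Q$ be a closed cube. Then $\Psi$ is a limit in $C^s(Q)$ of formulas of the following kind. The inputs are constants, the coordinates, and $2k(k+1)$ smooth functions of a single coordinate. The operations are linear combinations and at most $C(k^2+k\binom{k+s}s)$ products and sines, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and $1$-periodic, equal to $0$ within $1/(4k+4)$ of $\mathbb Z$ and equal to $1$ at distance at least $1/(2k+2)$ from $\mathbb Z$. For $\delta>0$ and $0\le j\le k$, put
\[
\chi_j(\bm z)=\prod_{i=1}^k\chi\Bigl(\frac{z_i}\delta-\frac j{k+1}\Bigr),\qquad \eta_j=\chi_j\prod_{l<j}(1-\chi_l).
\]
Each coordinate gives a factor different from $1$ for at most one $j$. So at every point some $\chi_j$ equals $1$, and $\sum\eta_j=1$. The function $\eta_j$ is supported in a grid of disjoint cubes of side less than $\delta$, and $\partial^\alpha\eta_j=O(\delta^{-|\alpha|})$. On each cube meeting $Q$, let $T_j=\sum_{|\alpha|\le s}c_{j\alpha}\bm z^\alpha$ be the Taylor polynomial of $\Psi$ at the center. Then $\|\Psi-\sum\eta_jT_j\|_{C^s(Q)}=O(\delta)$.

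Fix $\delta$. Choose smooth functions $p_{ji}$ that are constant near each relevant interval of the $j$-th grid in the $i$-th coordinate, and whose constant values are square roots of pairwise distinct primes. On the cubes, $\pi_j=\prod_ip_{ji}(z_i)$ takes values that are square roots of distinct squarefree integers, and hence linearly independent over $\mathbb Q$. By Kronecker's theorem, for $B>\max|c_{j\alpha}|$ there are real $\omega_{j\alpha}$ such that $B\sin(\omega_{j\alpha}\pi_j)$ is arbitrarily close to $c_{j\alpha}$ on all these cubes. The required formula is $\sum_j\eta_j\sum_\alpha B\sin(\omega_{j\alpha}\pi_j)\bm z^\alpha$.
\end{proof}

\begin{lemma}\label{lem:univ}
Let the widths be free. Then $w\mapsto\sin w$ has cost at most $101$. For every $g\in C^\infty(\R)$, the operation $w\mapsto g(w)$ has cost at most $C(s+1)^2$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $w=v+g_0(u)$ and apply Lemma \ref{lem:moves}(b) to $v$. With $B_\tau=g_0-A_\tau/\tau$,
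\[
w^\tau:=u^\tau/\tau+B_\tau(u)=v^\tau+g_0(u)\longrightarrow w .
\]
We claim that Lemma \ref{lem:idle} applies to $X^\tau$ and $\xi=u$ for all but countably many small $\tau$. The distribution $\tilde\mu(a)=\ip{u^*-u^\tau}{a(u)}$ tends to $\mu$, so it is nonzero. Each determinant $\det(\ip{u^i}{(u^\tau)^j})_{i,j\le n}$ is analytic in $\tau$ and nonzero at $\tau=0$. If none of them vanishes at $\tau$, the projection of $\cA(u)$ onto the closure of $\cA(u^\tau)$ is infinite-dimensional. This proves the claim.

Fix such a $\tau\ne0$. The neurons given by Lemma \ref{lem:idle} are functions of $u$, so they can be placed in the \emph{same} layer that produced $X^\tau$. We obtain regular networks $\tilde X$, one move from $X$, whose solution is exactly $u^\tau$. They contain arbitrarily good approximations of $a(u)$ for any finitely many $a\in\ker\tilde\mu$.

The hyperplane $\ker\tilde\mu$ contains $1$ and $z$ but not all polynomials, so it contains some $a_1$ with $\tilde\mu(a_1^2)\ne0$. Every smooth $a$ is the sum of an element of $\ker\tilde\mu$ and a multiple of $a_1^2$. After one squaring we therefore have any finitely many functions of $u$, to any accuracy. All functions of $u^\tau$ already lie in $\cS(\tilde X)$.

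Now suppose that $g(z'/\tau+B_\tau(z))$ is a locally $C^s$ limit of formulas of total cost at most $l$, whose inputs are functions of $z$ alone or of $z'$ alone. Then $g(w^\tau)$ is a limit of functions reachable from networks $\tilde X$ in $20+l$ moves. Letting $\tau\to0$ and using (P2), we find that $g$ has cost at most $21+l$. For the sine, the addition formula gives $l\le80$. For general $g$, Lemma \ref{lem:lookup} with $k=2$ then gives $l\le C(s+1)^2$.
\end{proof}

\subsection{Convergence of Sequential Growth}

So far the solution has hardly moved. One neuron that is not idle lets it use the enlarged space.

\begin{lemma}\label{lem:release}
Let $w$ be reachable from a regular network in $k$ moves, and let $\|u^*-w\|<\varepsilon$. Then $k+2$ moves produce a regular network with error less than $\varepsilon$.
\end{lemma}

\begin{proof}
After $k$ moves we have a regular network, with solution $u$, that contains some $v$ with $\|u^*-v-g(u)\|<\varepsilon$. By Lemma \ref{lem:idle}(i), some $g_*=\rho(h\cdot{}+b)$ has $\mu(g_*)\ne0$. Write $g=g_0+cg_*$ with $g_0\in\ker\mu$. Apply Lemma \ref{lem:moves}(a) to $g_0$, and then add a layer containing $g_*(u)$. The new space contains $v+\tilde g_0(u)+cg_*(u)$, which is within $\varepsilon$ of $u^*$. This persists under small changes of the last layer. By Lemmas \ref{lem:generic} and \ref{lem:idle}(iii), almost every such change gives a regular network.
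\end{proof}

\begin{theorem}[Prescribed widths]\label{thm:chain}
Prescribe any widths $m_l\ge1$, for example $m_l=1$. In the product space $\prod_l\R^{2m_l}$ of gains and biases, the sequences for which $u_l\to u^*$ contain a dense $G_\delta$ set. The sequences for which $u_l\not\to u^*$ are also dense.
\end{theorem}

\begin{proof}
Let $O_\varepsilon$ be the set of sequences for which some $X_l$ is regular and has error less than $\varepsilon$. It is open, because all Gram matrices up to step $l$ are invertible. A basic open set restricts only finitely many layers. By Lemmas \ref{lem:generic} and \ref{lem:idle}(iii), these layers can be chosen one at a time, within that set, so that the network stays regular. From this network every polynomial in $\bm y$ is reachable, by Lemma \ref{lem:square}. Lemma \ref{lem:release} shows that $O_\varepsilon$ is dense.

By Baire's theorem, $\bigcap_jO_{1/j}$ is a dense $G_\delta$ set. On it the errors tend to zero, since they are nonincreasing. If we instead continue the regular network with idle neurons forever, its error stays positive.
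\end{proof}

\begin{theorem}[Bounded depth]\label{thm:depth}
There is an absolute constant $C$ such that, for every $\varepsilon>0$, suitable widths, gains and biases give $\|u^*-u_L\|<\varepsilon$ with
\[
L\le C\Bigl(d^2(s+1)^2+d\binom{d+s}s\Bigr).
\]
For these widths, the successful gains and biases contain a nonempty open set.
\end{theorem}

\begin{proof}
Choose a polynomial $p$ with $\|u^*-p(\bm y)\|<\varepsilon$. Apply Lemma \ref{lem:lookup} to $p$ with $k=d$, and evaluate the formula at $y_1,\dots,y_d\in X_0$. By Lemmas \ref{lem:square} and \ref{lem:univ}, each of the $2d(d+1)$ univariate inputs costs at most $C(s+1)^2$ moves, and each product or sine costs at most $101$. Lemma \ref{lem:release} completes the construction. The final network is regular, so its solution depends continuously on the parameters.
\end{proof}

\begin{remark}[The depth must depend on $s$]
Let $H=H^s(D)$ and let $k<s-d/2$ be a nonnegative integer. Each $u_l$ is the sum of an element of $X_0$ and univariate functions of $u_0,\dots,u_{l-1}$. So the Taylor polynomial of degree $k$ of $u_L$ at a fixed point is a polynomial function of
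\[
m(d+1)+(L+1)(m+1)+(k+1)L(L+1)/2
\]
real numbers. If this count is less than $\binom{d+k}d$, all such Taylor polynomials lie in a proper algebraic set. By Sobolev embedding, some $u^*$ then has positive distance from all outputs. For fixed $d,m$ and large $s$, Theorem \ref{thm:depth} therefore requires $L\ge cs^{(d-1)/2}$.
\end{remark}

\section{Summary}\label{sec:sum}

Layer growth can converge without localization and without widening the first layer. The level sets that limit a single step are moved by the recomputation of the old output weights, and this movement generates all of $H$. Two steps with random biases, pooled over independent runs, attain the optimal Sobolev order up to logarithms from only $d$ first-layer neurons. A single chain converges for generic parameters with one neuron per layer, and it reaches any tolerance at bounded depth when the widths are free.

The results concern exact least-squares solutions, and we report no experiments. The proofs use differences of nearly equal neurons and give no useful bound on the output weights, so they are consistent with the large practical advantage of localization observed in \cite{DWJ}. In Theorems \ref{thm:chain} and \ref{thm:depth}, the good parameters depend on the problem, a neuron may be centered outside the range of the current solution, and the total number of neurons is not estimated. Genericity there is in the sense of Baire category. Whether a single chain with independent random gains and biases converges almost surely remains open.

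\end{document}
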